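# Covering short positions under CARA utility: sharp thresholds for Black–Scholes and CEV prices

Claude

*Autonomous unpublished manuscript*

## Abstract

Schied and Schöneborn proved that, with Bachelier prices, an investor with constant absolute risk aversion (CARA) liquidates a basket optimally by a deterministic strategy. We study the same problem when the basket contains a short position and prices are driftless constant-elasticity-of-variance (CEV) diffusions with common exponent $\gamma$ and nondegenerate correlation. For $1/2<\gamma<3/2$, every deterministic strategy has expected utility $-\infty$. If the impact cost grows like the $p$-th power of the trading rate, the same holds for every adapted strategy in the wedge
$$p>2,\qquad \frac{p}{2(p-1)}<\gamma<\frac32-\frac1p .$$
Off this wedge and its two edges, finite utility is always attainable. On the edges there is a critical order size, which we compute for one asset with power cost. For one Black–Scholes asset, we find the critical size for every cost function in the class of Schied and Schöneborn. For that asset and linear impact, we prove a lower bound on the certainty-equivalent cost that is exponential in the size of a buy order and becomes exact as the horizon grows.

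## 1 Introduction

An investor who executes a large order has to weigh the price impact of fast trading against the volatility risk of slow trading. Almgren and Chriss [2] and Almgren [1] formulated this as a mean-variance problem. Schied and Schöneborn [14] treated it as a problem of expected utility. They showed that a CARA investor gains nothing from reacting to prices, for any basket and for a large class of convex impact costs. Their unaffected prices follow a Bachelier model, which they argue is adequate, and perhaps preferable to geometric Brownian motion, over the short duration of a typical order.

The result was extended to Lévy prices by Schied, Schöneborn and Tehranchi [15]; see also Løkka and Xu [12], where the tails of the jumps restrict the size of the position. Guéant [11] remarks that it does not extend to Black–Scholes prices. For buy orders a difficulty is to be expected, because lognormal variables have no positive exponential moments. Explicit solutions for geometric or displaced Brownian motion have been found under other criteria by Gatheral and Schied [9], Brigo and Di Graziano [5], and Baldacci and Benveniste [3]. Forsyth et al. [8] found that the Bachelier model is a very good approximation under a quadratic variation criterion. For expected utility, Schied [13] notes that explicit solutions are generally unavailable outside the CARA–Bachelier case.

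Here we ask whether an investor who speeds up as prices rise can cover a short position with finite CARA utility at all. We answer this for CEV prices and costs of power growth. The pairs of exponents for which no short position can be covered form a wedge, whose tip is the Black–Scholes model with linear impact. At the tip, adapted strategies have finite utility, deterministic ones do not, and the long-horizon value for one asset has a closed form. We also find the exact range of validity of the Bachelier approximation for a single-asset buy order. The value in [14] is the limit of the corresponding Black–Scholes values if and only if the cost of buying at rate $\eta$ is $O(\eta^2\log^2\eta)$. We are not aware of earlier versions of these thresholds or of the closed form.

The lower bounds use martingale shadow prices, as in the duality theories of Guasoni and Rásonyi [10] and Dolinsky [7], together with a principal eigenvalue estimate of Feynman–Kac type. Borell's reverse hypercontractivity [4] carries them from one asset to baskets. The matching upper bounds come from explicit feedback strategies.

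## 2 Statement of main results

An investor has to buy $x\in\mathbb R^d$ shares by time $T>0$. Thus $x^i>0$ stands for a short position to be covered and $x^i<0$ for a long position to be sold. A strategy is a progressively measurable buying rate $\eta$ with integrable paths, and
$$X_t=x-\int_0^t\eta_s\,ds$$
is the unfilled part of the order. As in [14], the class $\mathcal X(T,x)$ of admissible strategies consists of those for which $X_T=0$ and $X$ is bounded uniformly in $t$ and $\omega$.

The unaffected prices satisfy
$$dS^i_t=\sigma_i\,(S^i_t)^\gamma\,dW^i_t,\qquad S^i_0>0,\quad \sigma_i>0,\quad\gamma>0,$$
with absorption at zero. Here $W$ is a Brownian motion in the given filtration, with standard components and an invertible correlation matrix. Each $S^i$ is a measurable functional of $W^i$. The case $\gamma=1$ is the Black–Scholes model. Prices are square-integrable martingales for $\gamma\le1$ and strict local martingales, or bubbles, for $\gamma>1$; see [6].

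The amount paid up to time $t$ is
$$C_t=C_t(\eta)=\int_0^t\big(\eta_s\cdot S_s+f(\eta_s)\big)\,ds,$$
where $f$ is the cost of temporary impact. The linear permanent impact of [14] would add a constant to $C_T$, so we omit it. Our assumption on $f$ is that of [14].

**Assumption 2.1** *The function $f:\mathbb R^d\to[0,\infty)$ is strictly convex, continuously differentiable and superlinear, and $f(0)=0$.*

For a risk aversion $\alpha>0$, the minimal certainty-equivalent cost is
$$V(T,x)=\inf_{\eta\in\mathcal X(T,x)}\frac1\alpha\log\mathbb E\big[e^{\alpha C_T}\big].$$
Hence $V(T,x)=\infty$ means that every admissible strategy has expected utility $-\infty$. If no component of $x$ is positive, then selling at a constant rate gives a cost that is bounded above, and $V(T,x)<\infty$.

We say that $f$ has *growth exponent* $p>1$ if $f(\eta)/|\eta|^p$ stays between two positive constants for large $|\eta|$. For instance, the cost $(\eta^\top A\eta)^\beta$ from [14], with $A$ positive definite, has $p=2\beta$. Put
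$$q=\frac p{p-1},\qquad \gamma_-(p)=\frac q2,\qquad \gamma_+(p)=\frac12+\frac1q=\frac32-\frac1p .$$
For $p>2$ we have $1/2<\gamma_-<1<\gamma_+<3/2$, and both exponents equal $1$ at $p=2$.

**Theorem 2.2** *Let $f$ have growth exponent $p$, and let $x$ have at least one positive component. For every $T>0$ and $\alpha>0$, the following hold.*

*(a) If $p>2$ and $\gamma_-<\gamma<\gamma_+$, then $V(T,x)=\infty$.*

*(b) If $p>2$ and $\gamma\in\{\gamma_-,\gamma_+\}$, there is $r^*\in(0,\infty)$ such that $V(T,rx)<\infty$ for $0<r<r^*$ and $V(T,rx)=\infty$ for $r>r^*$.*

*(c) In all other cases, and in particular whenever $p\le2$, we have $V(T,x)<\infty$.*

*(d) If $1/2<\gamma<3/2$, then $\mathbb E[e^{\alpha C_T}]=\infty$ for every deterministic $\eta\in\mathcal X(T,x)$.*

Some nondegeneracy is necessary: if $S^1=S^2$, the order $x=(1,-1)$ can be filled without risk.

The following heuristic explains the two edges. If the price rises quickly to a high level $\mu$ and stays there until $T$, a buyer pays about $\mu x$. For $\gamma<1$, the rise is penalized by an exponent of order $\mu^{q/2+1-\gamma}$. Keeping the price so close to $\mu$ that its fluctuations cannot be exploited is penalized by an exponent of order $T\mu^{2\gamma q/(q+2)}$. The first penalty is linear in $\mu$ at $\gamma_-$, and the second is linear at $\gamma_+$.

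For one asset and $f(\eta)=\lambda|\eta|^p$, we can compute both critical sizes. In this case the convex conjugate of $f$ is
$$f^*(y)=c|y|^q,\qquad c=(p-1)\lambda(\lambda p)^{-q}.$$
Let $E_q$ be the lowest eigenvalue of $-\frac12\frac{d^2}{dz^2}+|z|^q$ on $L^2(\mathbb R)$.

**Theorem 2.3** *Let $d=1$ and $f(\eta)=\lambda|\eta|^p$.*

*(a) Let $p\ge2$ and $\gamma=\gamma_-$. Define*
$$k=\Big(\frac{\alpha\sigma^2}{2c}\Big)^{1/q},\qquad x_-=\frac1\sigma\sqrt{\frac{2c}\alpha}\;\frac{\pi\gamma}{\sin\pi\gamma},$$
*with $x_-=\infty$ for $p=2$. Let $g$ solve*
$$g'=1+k\,\operatorname{sgn}(g)|g|^{1/\gamma},\qquad g(0)=0,\tag{1}$$
*on $(-\infty,x_-)$, and set $g=\infty$ on $[x_-,\infty)$. Then, for all $x\in\mathbb R$, $T>0$ and $\theta\in(0,1)$,*
$$S_0\,g(x)\le V(T,x)\le S_0\sqrt\theta\,g\big(x/\sqrt\theta\big)+\frac{\lambda|x|^p}{((1-\theta)T)^{p-1}}.\tag{2}$$
*In particular, $V(T,x)<\infty$ if and only if $x<x_-$, and $V(T,x)\to S_0g(x)$ as $T\to\infty$.*

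*(b) Let $p>2$ and $\gamma=\gamma_+$. Then $V(T,x)<\infty$ for $x<x_+$ and $V(T,x)=\infty$ for $x>x_+$, where*
$$x_+=T\,E_q\,c\,\Big(\frac{\sigma^2}{\alpha c}\Big)^{q/(q+2)}.$$

Thus additional time does not enlarge the feasible orders on the lower edge, while on the upper edge the critical size is proportional to $T$. Neither size depends on $S_0$.

For Black–Scholes prices, no growth exponent is needed.

**Theorem 2.4** *Let $d=1$ and $\gamma=1$, and let $f$ satisfy Assumption 2.1. Put*
$$\Lambda=\limsup_{\eta\to\infty}\frac{f(\eta)}{\eta^2\log^2\eta},\qquad x^*=\frac1{\sigma\sqrt{2\alpha\Lambda}}\in[0,\infty].$$

*(a) We have $V(T,x)<\infty$ for $x<x^*$ and $V(T,x)=\infty$ for $x>x^*$.*

*(b) Fix $x>0$ and $\bar\sigma>0$. Let $V_n$ be the value for $S_0=n$ and $\sigma=\bar\sigma/n$. If $\Lambda=\infty$, then $V_n(T,x)=\infty$ for all $n$. If $\Lambda<\infty$, then*
$$\lim_{n\to\infty}\big(V_n(T,x)-nx\big)=\min_{\eta\ \mathrm{deterministic}}\int_0^T\Big(f(\eta_t)+\frac{\alpha\bar\sigma^2}2X_t^2\Big)dt,\tag{3}$$
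*where the minimum is taken within $\mathcal X(T,x)$.*

By [14], the right-hand side of (3) is the optimal cost in excess of face value in the Bachelier model with volatility $\bar\sigma$. The proof shows that it is attained asymptotically by following the strategy of [14] and switching to a feedback rule if the price doubles. We do not decide the boundary cases $x=x_+$ and $x=x^*>0$.

**Example 2.5 (Black–Scholes prices and linear impact)** Let $d=1$, $\gamma=1$ and $f(\eta)=\lambda\eta^2$. Then $k=\sigma\sqrt{2\alpha\lambda}$, and Theorem 2.3 gives
$$V(T,x)\ \ge\ \lim_{T'\to\infty}V(T',x)\ =\ S_0\,\frac{e^{kx}-1}{k}\qquad\text{for all }x\in\mathbb R .$$
The upper bound in (2) is obtained by trading at the rate
$$\eta_t=\frac{\theta S_t}{2\lambda}\big(e^{kX_t/\sqrt\theta}-1\big)+\frac xT$$
until the order is filled. For every fixed $T$, (2) yields $x^{-1}\log V(T,x)\to k$ as $x\to\infty$. In the Bachelier model, the value is quadratic in $x$.

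## 3 Proofs

Convexity gives $C_T(r\eta)\le rC_T(\eta)$ for $0<r\le1$. By Jensen's inequality,
$$V(T,rx)\le rV(T,x),\qquad 0<r\le1.\tag{4}$$

Up to and including Lemma 3.4, we take $d=1$. For a continuous semimartingale $M$ and $\eta\in\mathcal X(T,x)$, Fenchel's inequality and integration by parts give
$$C_T\ge M_0x+\int_0^TX_t\,dM_t-\int_0^Tf^*(M_t-S_t)\,dt.\tag{5}$$
Note that $f^*(0)=0$ and that $f^*$ is nonnegative, superlinear, and nondecreasing on $[0,\infty)$.

**Lemma 3.1** *Let $\eta\in\mathcal X(T,x)$ vanish after the first time $\tau$ at which $X=0$. Let $U(X,S)$ be of class $C^{1,2}$ with $U(0,\cdot)\ge0$. Suppose that, for a constant $K_0\ge0$,*
$$\mathcal AU:=\eta(S-U_X)+f(\eta)+\tfrac12\sigma^2S^{2\gamma}\big(\alpha U_S^2+U_{SS}\big)\le K_0$$
*along the strategy before $\tau$. Then $\frac1\alpha\log\mathbb E[e^{\alpha C_T}]\le U(x,S_0)+K_0T$.*

**Proof:** By Itô's formula, $\exp\big(\alpha(C_t+U(X_t,S_t)-K_0t)\big)$, stopped at $\tau$, is a positive local supermartingale and hence a supermartingale. $\square$

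Let $\tau_\mu$ be the first time at which $S=\mu$, and put $Y(s)=\int_{S_0}^s(\sigma u^\gamma)^{-1}du$.

**Lemma 3.2** *For $\gamma\le2$, $\mu>S_0$ and $\zeta>0$,*
$$\mathbb E\big[e^{-\zeta\tau_\mu};\tau_\mu\le T\big]\ge\frac{S_0}\mu e^{-\sqrt{2\zeta}\,Y(\mu)}-e^{-\zeta T}.$$

**Proof:** The function $\psi(s)=se^{\sqrt{2\zeta}\,Y(s)}$ is increasing, with $\psi(0+)=0$ and
$$\psi''(s)=e^{\sqrt{2\zeta}\,Y(s)}\big((2-\gamma)\sqrt{2\zeta}\,Y'(s)+2\zeta sY'(s)^2\big).$$
Thus $\frac12\sigma^2s^{2\gamma}\psi''\ge\zeta\psi$. For $0<\delta<S_0$, the process $e^{-\zeta t}\psi(S_t)$, stopped when $S$ leaves $(\delta,\mu)$, is therefore a bounded submartingale. It follows that
$$S_0\le\psi(\mu)\,\mathbb E\big[e^{-\zeta\tau_\mu};\tau_\mu\le T\big]+\psi(\mu)e^{-\zeta T}+\psi(\delta).$$
Let $\delta\downarrow0$. $\square$

In the next two lemmas, $f(\eta)=\lambda|\eta|^p$ with $p>2$, so that $1<q<2$. Define
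$$w(\mu)=\Big(\frac{\sigma^2\mu^{2\gamma}}{\alpha c}\Big)^{1/(q+2)},\qquad \kappa(\mu)=\alpha c\,w(\mu)^q=\frac{\sigma^2\mu^{2\gamma}}{w(\mu)^2},\qquad a=\frac{2\gamma}{q+2}.$$
Then $w$ is a constant multiple of $\mu^a$, and $\kappa$ is a constant multiple of $\mu^{aq}$. We have $a<1$ for $\gamma\le3/2$, and $aq-1$ has the sign of $\gamma-\gamma_+$. Moreover,
$$\alpha f^*(\mu-S)=\kappa|z|^q\quad\text{for } z=\frac{S-\mu}{w},\qquad\text{and}\qquad x_+=\frac{TE_q\,\kappa(\mu)}{\alpha\mu}\quad\text{if }\gamma=\gamma_+.\tag{6}$$

**Lemma 3.3** *Let $\gamma_-\le\gamma\le\gamma_+$, and put*
$$F_\mu=\mathbf 1_{\{\max_{t\le T}S_t\le2\mu\}}\exp\Big(-\alpha\int_0^Tf^*(\mu-S_t)\,dt\Big),\qquad L=\limsup_{\mu\to\infty}\frac{-\log\mathbb E[F_\mu]}{\alpha\mu}.$$
*Then $L<\infty$ for $\gamma=\gamma_-$, $L=0$ for $\gamma_-<\gamma<\gamma_+$, and $L\le x_+$ for $\gamma=\gamma_+$.*

**Proof:** Before $\tau_\mu$ we have $\alpha f^*(\mu-S_t)\le\zeta:=\alpha c\mu^q$. Now $Y(\mu)=O(\mu^{1-\gamma})$ if $\gamma<1$, and $Y(\mu)=O(\log\mu)$ otherwise. Hence $\sqrt{2\zeta}\,Y(\mu)$ is $O(\mu)$ for $\gamma=\gamma_-$ and $o(\mu)$ for $\gamma>\gamma_-$. Since $\zeta/\mu\to\infty$, the subtracted term in Lemma 3.2 is negligible, and
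$$-\log\mathbb E\big[e^{-\zeta\tau_\mu};\tau_\mu\le T\big]=\begin{cases}O(\mu)&\text{if }\gamma=\gamma_-,\\ o(\mu)&\text{if }\gamma>\gamma_-.\end{cases}\tag{7}$$

Next fix $R,\varepsilon>0$. Let $E^R$ be the principal Dirichlet eigenvalue of $-\frac12\frac{d^2}{dz^2}+|z|^q$ on $(-R,R)$, and let $\varphi$ be its positive eigenfunction with maximum $1$. On $\{\tau_\mu\le T\}$, put $z_t=(S_t-\mu)/w$ and
$$N_t=\varphi(z_t)\exp\Big(\kappa\int_{\tau_\mu}^t\big(E^R+\varepsilon-|z_s|^q\big)ds\Big),\qquad \tau_\mu\le t\le T,$$
stopped when $|z_t|=R$. Its drift is
$$\kappa N_t\Big[\varepsilon+\big((S_t/\mu)^{2\gamma}-1\big)\big(|z_t|^q-E^R\big)\Big].$$
Until the stopping time, $|S_t/\mu-1|\le Rw/\mu$, and this bound tends to zero. For large $\mu$, the process $N$ is thus a bounded submartingale that vanishes once $|z_t|$ reaches $R$, and $|z_t|\le R$ implies $S_t\le2\mu$. Conditioning at $\tau_\mu$ and using (6) gives
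$$\mathbb E[F_\mu]\ge\varphi(0)\,e^{-(E^R+\varepsilon)\kappa T}\;\mathbb E\big[e^{-\zeta\tau_\mu};\tau_\mu\le T\big].$$
For $\gamma<\gamma_+$ we have $\kappa=o(\mu)$, and (7) proves the assertion. For $\gamma=\gamma_+$, we obtain $L\le x_+(E^R+\varepsilon)/E_q$. Let $\varepsilon\downarrow0$ and $R\uparrow\infty$; then $E^R\downarrow E_q$ by the variational principle. $\square$

The strategy that matches this bound on the upper edge buys below a reference price and sells above it. The reference price is raised whenever the investor's lead over a linear schedule shrinks.

**Lemma 3.4** *If $\gamma=\gamma_+$ and $0<x<x_+$, or if $\gamma_+<\gamma\le3/2$ and $x>0$, then $V(T,x)<\infty$.*

**Proof:** In either case we can choose $v>x/T$, $E\in(0,E_q)$ and $\varepsilon>0$ such that
$$\alpha v\mu\le(E-\varepsilon)\kappa(\mu)\quad\text{for all large }\mu.\tag{8}$$

*Step 1: a test function.* We construct $\chi\in C^2(\mathbb R)$, positive and constant outside a compact interval, with
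$$\tfrac12\chi''\le(|z|^q-E)\chi.\tag{9}$$
Let $\phi>0$ be the eigenfunction for $E_q$ on $\mathbb R$. It tends to zero at infinity together with its first two derivatives. Choose $\delta>0$ so small that $(E_q-E)\phi+\delta(|z|^q-E)\ge0$ everywhere. For a sufficiently large $R$ with $R^q\ge E+1$, there is a smooth cutoff $\omega\ge0$, equal to $1$ on $[-R,R]$ and to $0$ outside $[-R-1,R+1]$, such that $\frac12(\omega\phi)''\le\delta$ for $|z|\ge R$. Then $\chi=\omega\phi+\delta$ satisfies (9), on $[-R,R]$ by the choice of $\delta$ and elsewhere by the choice of $R$.

*Step 2: the strategy.* We have $1/2<1/q\le a<1$. Fix $\beta>1$ with $1+1/\beta<2a$, and let $K\ge1$. Define
$$D_t=v(T-t)-X_t,\qquad \mu_t=KD_t^{-\beta},\qquad \eta_t=(f^*)'(\mu_t-S_t).$$
That is, $D$ solves
$$\dot D_t=(f^*)'\big(KD_t^{-\beta}-S_t\big)-v,\qquad D_0=vT-x>0.$$
For each price path, the right-hand side is continuous and decreasing in $D>0$, and it tends to $+\infty$ as $D\downarrow0$, uniformly in $t\le T$. So there is a unique solution on $[0,T]$, and it is positive and adapted.

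Since $D_T>0$, the process $X$ reaches zero at a time $\tau<T$, and we stop trading then. Before $\tau$ we have $0\le X_t\le vT$ and $D_t\le vT$. The strategy is therefore admissible, and $\mu_t\ge K(vT)^{-\beta}$ is uniformly large when $K$ is large.

*Step 3: the estimate.* Let $H_t=KD_t^{1-\beta}/(\beta-1)\ge0$. Before $\tau$,
$$d(C_t+H_t)=\big(v\mu_t-f^*(\mu_t-S_t)\big)dt.$$
The process $z_t=(S_t-\mu_t)/w(\mu_t)$ has drift $b_t=-\dot\mu_t\big(1/w(\mu_t)+az_t/\mu_t\big)$. Consider $Z_t=e^{\alpha(C_t+H_t)}\chi(z_t)$. By (6), its drift divided by $\kappa e^{\alpha(C+H)}$ is
$$\Big(\frac{\alpha v\mu}\kappa-|z|^q\Big)\chi+\frac12\Big(\frac S\mu\Big)^{2\gamma}\chi''+\frac b\kappa\chi'.$$
By (8) and (9), this is at most
$$-\varepsilon\delta+\frac12\Big(\Big(\frac S\mu\Big)^{2\gamma}-1\Big)\chi''+\frac b\kappa\chi'.\tag{10}$$
The last two terms vanish unless $|z|\le R+1$. On that set, with constants independent of $K\ge1$,
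$$\frac S\mu=1+O(\mu^{a-1}),\qquad |\dot\mu|=\beta K^{-1/\beta}\mu^{1+1/\beta}|\eta-v|=O\big(\mu^{1+1/\beta}w^{q-1}\big).$$
Hence $b/\kappa=O(\mu^{1+1/\beta-2a})$. Both error terms tend to zero as $\mu\to\infty$, so (10) is negative for large $K$. Then $Z$, stopped at $\tau$, is a positive supermartingale, and $\mathbb E[e^{\alpha C_T}]\le Z_0/\delta<\infty$. $\square$

We now return to general $d$.

**Lemma 3.5** *There is $m\ge1$, depending only on the correlation matrix, such that*
$$\mathbb E[FG]\ge\big(\mathbb E[F]\,\mathbb E[G]\big)^m$$
*for all measurable functionals $F$ of $W^1$ and $G$ of $(W^2,\dots,W^d)$ with values in $[0,1]$.*

**Proof:** For $d=1$, $G$ is constant and there is nothing to prove. Otherwise, linear regression gives $W^1=\rho B+\sqrt{1-\rho^2}\,B'$ with $0\le\rho<1$. Here $B$ and $B'$ are standard Brownian motions, $B$ is a linear combination of $W^2,\dots,W^d$, and $B'$ is independent of these. With $\bar G=\mathbb E[G\mid B]$, we have $\mathbb E[FG]=\mathbb E[F\bar G]$.

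Borell's reverse hypercontractive inequality [4], in its two-function form, states the following. If $\Xi,\Xi'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, if $h_1,h_2\ge0$, and if $s_1,s_2\in(0,1]$ satisfy $(1-s_1)(1-s_2)\ge\rho^2$, then
$$\mathbb E[h_1(\Xi)h_2(\Xi')]\ge\mathbb E[h_1(\Xi)^{s_1}]^{1/s_1}\,\mathbb E[h_2(\Xi')^{s_2}]^{1/s_2}.$$
It extends to bounded functionals of $W^1$ and $B$ by conditioning on dyadic increments and using martingale convergence. Apply it to $F$ and $\bar G$ with $s_1=s_2=1-\rho$. Since $u^{1-\rho}\ge u$ on $[0,1]$, the assertion follows with $m=1/(1-\rho)$. $\square$

We prove Theorem 2.3 first, because Theorem 2.2 uses it.

**Proof of Theorem 2.3:** For (b), take $M\equiv\mu$ in (5). This gives $\mathbb E[e^{\alpha C_T}]\ge e^{\alpha\mu x}\,\mathbb E[F_\mu]$ for every admissible strategy. By Lemma 3.3, the right-hand side tends to infinity if $x>x_+$. Lemma 3.4 covers $0<x<x_+$, and $x\le0$ is trivial.

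We turn to (a), where $q=2\gamma$ and $\gamma\le1$. The right-hand side of (1) is an increasing $C^1$ function of $g$ that vanishes at $-k^{-\gamma}$. The maximal solution is therefore $C^2$ and convex, has $g'>0$, and exists exactly to the left of
$$\int_0^\infty\frac{du}{1+ku^{1/\gamma}}=k^{-\gamma}\frac{\pi\gamma}{\sin\pi\gamma}=x_-,$$
where it tends to infinity. Define the feedback rate $\eta^*(X,S)=(f^*)'\big(S(g'(X)-1)\big)$. Equation (1) gives the first of the following identities, and differentiating it in $X$ gives the second:
$$f^*\big(S(g'-1)\big)=\tfrac12\alpha\sigma^2S^{2\gamma}g^2,\qquad \eta^*Sg''=\alpha\sigma^2S^{2\gamma}gg'.\tag{11}$$

*Lower bound.* Let $x<x_-$. The function $\eta^*$ is continuous, nondecreasing in $X$, and zero at $X=0$. Hence $\dot X^*=-\eta^*(X^*,S)$ with $X^*_0=x$ has a unique solution, which is adapted and stays between $0$ and $x$. It need not vanish at $T$. Let $C^*$ be its cost process, and put
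$$Z_t=\exp\big(\alpha(C^*_t+S_tg(X^*_t)-S_0g(x))\big),\qquad M_t=S_tg'(X^*_t).$$
By (11) and Itô's formula,
$$dZ=\alpha Z\,g(X^*)\,dS,\qquad dM=g'(X^*)\big(dS-\alpha g(X^*)\,d\langle S\rangle\big).$$

We check that $Z$ is a martingale. The process $g'(X^*)$ takes values in a compact interval $[c_1,c_2]\subset(0,\infty)$. For $n>S_0$, Novikov's criterion shows that $\mathbb Q_n=Z_{T\wedge\tau_n}\cdot\mathbb P$ is a probability measure. By Girsanov's theorem, $M$ stopped at $\tau_n$ is a bounded nonnegative $\mathbb Q_n$-martingale. Thus $\mathbb Q_n[\tau_n\le T]\le M_0/(c_1n)$, and
$$\mathbb E[Z_T]\ge\mathbb Q_n[\tau_n>T]\longrightarrow1.$$
So $\mathbb Q=Z_T\cdot\mathbb P$ is a probability measure. Under it, $M$ is a local martingale with $d\langle M\rangle\le\mathrm{const}\cdot(1+M^2)\,dt$, and hence a square-integrable martingale.

Now take any $\eta\in\mathcal X(T,x)$, and put $N=\int(X-X^*)\,dM$. Since $f'(\eta^*)=M-S$, the convexity of $f$ and of $g$ gives
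$$C_T-C^*_T\ge\int_0^TM_t(\eta_t-\eta^*_t)\,dt=M_TX_T^*+N_T\ge S_Tg(X^*_T)+N_T.$$
As $X-X^*$ is bounded, $\mathbb E_{\mathbb Q}[N_T]=0$. Therefore
$$\mathbb E[e^{\alpha C_T}]\ge e^{\alpha S_0g(x)}\,\mathbb E_{\mathbb Q}[e^{\alpha N_T}]\ge e^{\alpha S_0g(x)}.$$
For $x\ge x_-$, letting $r\uparrow x_-/x$ in (4) now shows that $V(T,x)=\infty$.

*Upper bound.* We may assume $x\neq0$ and $x/\sqrt\theta<x_-$. Replacing $f$ by $f_\theta=\theta^{1-p}f$ replaces $c$ by $\theta c$ and $g$ by $g_\theta(y)=\sqrt\theta\,g(y/\sqrt\theta)$. Let $\eta^\theta$ be the corresponding feedback rate. Trade at the rate $\eta=\eta^\theta+x/T$ until $X=0$. This happens by time $T$, because $x\eta^\theta\ge0$. Convexity gives
$$f(\eta)\le f_\theta(\eta^\theta)+K_0,\qquad K_0=(1-\theta)^{1-p}\lambda|x/T|^p.$$
For $U=Sg_\theta(X)$, the first identity in (11), applied to $f_\theta$, yields
$$\mathcal AU\le K_0+\frac xT\,S\big(1-g_\theta'(X)\big)\le K_0.$$
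Lemma 3.1 proves (2). The limit assertion follows by letting $T\to\infty$ and then $\theta\uparrow1$. $\square$

**Proof of Theorem 2.2:** We may assume $x^1>0$. There are $\lambda_1,\lambda_2,K>0$ with
$$\lambda_1\sum_i|\eta^i|^p-K\le f(\eta)\le\lambda_2\sum_i|\eta^i|^p+K.\tag{12}$$

*Infinite values.* Let $p>2$ and $\gamma_-\le\gamma\le\gamma_+$. Take $F_\mu$ and $L$ from Lemma 3.3, for the first asset and the cost $f_1=\lambda_1|\cdot|^p$. Put
$$G=\exp\Big(-\alpha\sum_{j\ge2}\int_0^Tf_1^*(-S^j_t)\,dt\Big)\in(0,1].$$
Apply (5) with $M\equiv\mu$ to the first asset and with $M\equiv0$ to the others. By Lemma 3.5, every admissible strategy satisfies
$$\mathbb E[e^{\alpha C_T}]\ge e^{\alpha\mu x^1-\alpha KT}\,\mathbb E[F_\mu G]\ge e^{\alpha\mu x^1-\alpha KT}\big(\mathbb E[F_\mu]\,\mathbb E[G]\big)^m.$$
Letting $\mu\to\infty$ gives $V(T,x)=\infty$ whenever $x^1>mL$. This proves (a), and it shows in (b) that $V(T,rx)=\infty$ for large $r$.

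*Part (d).* Choose $\tilde p$ so large that $\gamma_-(\tilde p)<\gamma<\gamma_+(\tilde p)$, and define $F_\mu$ with the cost $\tilde f=|\cdot|^{\tilde p}$. Then $L=0$. Given a deterministic $\eta$, choose $A$ with $\int_0^T|\eta^1_t|\mathbf 1_{\{|\eta_t^1|>A\}}dt\le x^1/2$. On $\{\max_t S^1_t\le2\mu\}$ we have $|\mu-S^1_t|\le\mu$, and so
$$\int_0^T\eta^1_tS^1_t\,dt\ge\frac{\mu x^1}2-T\tilde f(A)-\int_0^T\tilde f^*(\mu-S^1_t)\,dt.$$
Use $f\ge0$ and conclude as before, now with $G=\exp\big(-\alpha\big|\sum_{j\ge2}\int_0^T\eta^j_tS^j_t\,dt\big|\big)$.

*Finite values.* By (12) and Hölder's inequality, it suffices to treat each asset separately, with cost $\lambda_2|\cdot|^p$ and risk aversion $d\alpha$. Sell orders are filled at a constant rate. On the two edges, Theorem 2.3 shows that small buy orders have finite value. Together with (4), this completes (b).

For (c), it remains to consider one asset with power cost and $x>0$. We distinguish five ranges of $\gamma$.

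1. Let $\gamma\le1/2$. Buy at a constant rate $\eta\ge\max(x/T,\,2\alpha\sigma^2x^2)$ until the order is filled. For $U=2X(1+S)$, the bound $S^{2\gamma}\le1+S$ gives $\mathcal AU\le f(\eta)$, and Lemma 3.1 applies.

2. Let $1/2<\gamma<1$, and define $p_0>2$ by $\gamma_-(p_0)=\gamma$. In case (c) we have $p<p_0$. For every $\lambda_0>0$, the cost is thus at most $\lambda_0|\eta|^{p_0}$ plus a constant. The critical size $x_-$ for this larger cost tends to infinity as $\lambda_0\downarrow0$.

3. Let $\gamma=1$. Then $p\le2$, and we compare with Theorem 2.3(a) for the exponent $2$.

4. Let $1<\gamma\le3/2$. In case (c) there is $p_0\ge p$ with $p_0>2$ and $\gamma_+(p_0)<\gamma$. Compare with Lemma 3.4 for the exponent $p_0$.

5. Let $\gamma>3/2$. Take $\psi(s)=2-(1+s)^{-\varepsilon}$ with $0<\varepsilon<2\gamma-3$. For each $\zeta>0$ there is $K_1\geq 0$ such that $\frac12\sigma^2s^{2\gamma}\psi''+\zeta s\psi\le K_1\psi$ on $[0,\infty)$. Then $\psi(S_t)\exp\big(\zeta\int_0^tS_u\,du-K_1t\big)$ is a supermartingale. So $\int_0^TS_t\,dt$ has all exponential moments, and the constant rate $x/T$ has finite value. $\square$

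**Proof of Theorem 2.4:** *Finite values in (a).* Let $0<x<x^*$. Choose $\lambda>\Lambda$ and $y$ with $x<y<1/(\sigma\sqrt{2\alpha\lambda})$. For $0\le X\le x$ and a large constant $K$, put
$$\nu=\frac1{1-X/y},\qquad \ell=\log(K+S),\qquad U=(K+S)^\nu,\qquad \eta=\frac U{2\lambda y\ell}.\tag{13}$$
As $K\to\infty$, the rate $\eta$ tends to infinity uniformly in $(X,S)$. For large $K$, this feedback rule therefore fills the order by time $T$. We also have $\eta\le U$ for large $K$, so that $f(\eta)\le\lambda\eta^2\nu^2\ell^2$.

Furthermore, $U_X=\nu^2\ell U/y$, $S\le U$, $SU_S\le\nu U$ and $S^2U_{SS}\le\nu^2U$. Consequently,
$$\mathcal AU\le\nu^2U^2\Big(-\frac1{4\lambda y^2}+\frac{\alpha\sigma^2}2+\frac1{2\lambda y\log K}+\frac{\sigma^2}{2K}\Big).\tag{14}$$
By the choice of $y$, this is negative for large $K$, and Lemma 3.1 applies.

*Infinite values in (a).* Let $x>x^*$, and choose $0<\lambda<\Lambda$ with $y:=1/(\sigma\sqrt{2\alpha\lambda})<x$. Take $u_j\to\infty$ with $f(u_j)\ge\lambda u_j^2\log^2u_j$, and put $\mu_j=f'(u_j)\to\infty$. Then
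$$f^*(\mu_j)=\mu_ju_j-f(u_j)\le\sup_{u\ge1}\big(\mu_ju-\lambda u^2\log^2u\big)\le(1+o(1))\frac{\mu_j^2}{4\lambda\log^2\mu_j}.$$
For the last step, note that $u\le\mu_j/\log^3\mu_j$ contributes at most $\mu_j^2/\log^3\mu_j$, while $\log u\ge(1-o(1))\log\mu_j$ for larger $u$.

Apply (5) with $M=\mu_j$ before $\tau_{\mu_j}$ and $M=S$ afterwards. The integral $\int X\,dM$ is a martingale that vanishes up to $\tau_{\mu_j}$. With $\zeta_j=\alpha f^*(\mu_j)$, the conditional Jensen inequality gives
$$\mathbb E[e^{\alpha C_T}]\ge e^{\alpha\mu_jx}\,\mathbb E\big[e^{-\zeta_j\tau_{\mu_j}};\tau_{\mu_j}\le T\big].$$
Here $Y(\mu)=\sigma^{-1}\log(\mu/S_0)$ and $\zeta_j/\mu_j\to\infty$. So the subtracted term in Lemma 3.2 is negligible, and $\sqrt{2\zeta_j}\,Y(\mu_j)\le(1+o(1))\alpha\mu_jy$. We obtain
$$\mathbb E[e^{\alpha C_T}]\ge e^{\alpha\mu_j(x-y-o(1))}\longrightarrow\infty.$$

*Part (b).* The case $\Lambda=\infty$ follows from (a), so let $\Lambda<\infty$. Let $\bar\eta$ be the minimizer in (3), with unfilled order $\bar X$, and let $J$ be the minimum. By [14, Theorem 2.3], $\bar\eta$ is continuous on $[0,T]$ and
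$$\frac d{dt}f'(\bar\eta_t)=-\alpha\bar\sigma^2\bar X_t.\tag{15}$$
Truncating $\bar X$ to $[0,x]$ does not increase the integral in (3). By uniqueness of the minimizer, $0\le\bar X\le x$.

For the upper bound, use (13) with a fixed $\lambda>\Lambda$ and $y=3x$, so that $\nu\le3/2$. We can fix $K$ such that (14) is negative for all large $n$ and the rate in (13) always exceeds $\max_t|\bar\eta_t|$. Follow $\bar\eta$ until $\tau=\tau_{2n}$, and (13) afterwards. This fills the order by time $T$.

On $\{\tau\le T\}$ we have $C_\tau\le O(n)$. The supermartingale of Lemma 3.1, started at $\tau$, therefore gives
$$\mathbb E[e^{\alpha C_T};\tau\le T]\le e^{O(n^{3/2})}\,\mathbb P[\tau\le T]\le\exp\Big(O(n^{3/2})-\frac{n^2\log^22}{2\bar\sigma^2T}\Big)\longrightarrow0.$$
On $\{\tau>T\}$,
$$C_T-nx=\int_0^Tf(\bar\eta_t)\,dt+\bar\sigma\int_0^{T\wedge\tau}\bar X_t\frac{S_t}n\,dW_t.$$
The stochastic integrands are uniformly bounded, so the exponentials of the right-hand side are uniformly integrable. The stochastic integral converges in probability to $\int_0^T\bar X_t\,dW_t$. Hence $\limsup_n(V_n(T,x)-nx)\le J$.

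For the lower bound, let $\tau'$ be the exit time of $S$ from $(n/2,2n)$. Let $\mathbb Q_n$ be the Girsanov measure under which $W$ has the bounded drift
$$\vartheta_t=\alpha\bar\sigma\bar X_t\,\frac n{S_t}\,\mathbf 1_{\{t<\tau'\}}.$$
By (15), $M_t=S_t+f'(\bar\eta_{t\wedge\tau'})$ is a square-integrable $\mathbb Q_n$-martingale. Inequality (5) and Jensen's inequality under $\mathbb Q_n$ yield
$$V_n(T,x)-nx\ge f'(\bar\eta_0)x-\mathbb E_{\mathbb Q_n}\Big[\int_0^T\Big(f^*\big(f'(\bar\eta_{t\wedge\tau'})\big)+\frac{\vartheta_t^2}{2\alpha}\Big)dt\Big].$$
Under $\mathbb Q_n$, the process $S/n$ tends to $1$ uniformly in probability. The integrands are bounded, so the right-hand side converges to
$$f'(\bar\eta_0)x-\int_0^T\Big(\bar\eta_tf'(\bar\eta_t)-f(\bar\eta_t)+\frac{\alpha\bar\sigma^2}2\bar X_t^2\Big)dt.$$
Integration by parts and (15) give $\int_0^T\bar\eta_t f'(\bar\eta_t)\,dt=f'(\bar\eta_0)x-\alpha\bar\sigma^2\int_0^T\bar X_t^2\,dt$. The limit is therefore $J$, which proves (3). $\square$
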